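\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\valpha}{{\bm{\alpha}}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mH}{\mathbf{H}^{\infty}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ind}[1]{\mathbb{I}\left\{#1\right\}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
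\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{question}{Question}

\title{A Short Proof of the Fine-Grained Generalization Bound\\
for Overparameterized Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arora, Du, Hu, Li and Wang (2019) proved that a wide two-layer ReLU net trained by
gradient descent has population loss at most $\sqrt{2\vy^\top(\mH)^{-1}\vy/n}$, up to a
sampling term. We give a short proof of this theorem with the same leading constant.
\begin{enumerate}[(i)]
\item Training is analyzed by one lemma and one induction. The lemma treats seen and
unseen inputs together and uses only second moments. No convergence theorem is imported.
\item We need neither a sharp bound on the total movement of the weights nor the
Rademacher complexity of a class of networks. The only result quoted is the textbook
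Rademacher bound.
\item The hypotheses are explicit, and they allow a larger step size and a larger
initialization than the original ones. The spectral formula for the training error
follows along the way.
\end{enumerate}
The idea is to trap the kernel of every gradient step between two i.i.d.\ averages that
are fixed at initialization. The network then follows a kernel expansion whose norm can be
read from its values on the sample.
\end{abstract}

\section{Introduction}\label{sec:intro}

A theorem of \citet[Theorem~5.1]{arora2019fine} bounds the test error of an
overparameterized two-layer ReLU network by a quantity that is known before training
starts. If $\vy$ is the vector of $n$ labels and $\mH$ is the Gram matrix of the inputs
under the ReLU tangent kernel, then the network found by gradient descent (GD) has
population loss at most about $\sqrt{2\vy^\top(\mH)^{-1}\vy/n}$. The required width
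depends neither on the input dimension nor on how long GD is run.

The original proof has several layers. It imports the convergence theorem of
\citet{du2019} and reproves three perturbation lemmas. It then splits the neurons into
stable and unstable ones to linearize the training predictions. All of this concerns the
training inputs only.

\begin{question}\label{q:one}
Can a single elementary estimate describe GD on both seen and unseen inputs, at all times
and in every dimension?
\end{question}

To reach unseen inputs, the original proof returns to parameter space. A second
perturbation analysis bounds the Frobenius distance travelled by the weights. A further
linearization bounds the Rademacher complexity of the networks that are close to
initialization in two different norms. Yet the resulting bound mentions no weights.

\begin{question}\label{q:two}
Can the quantity $\vy^\top(\mH)^{-1}\vy$ be obtained directly from the predictions of the
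network?
\end{question}

\paragraph{Our results.}
We answer both questions affirmatively, and the answers make up a complete proof of the
theorem.
\begin{itemize}
\item In Section~\ref{sec:rate}, we write a GD step exactly as a kernel step and squeeze
its kernel between two averages over the initial neurons. This gives linear convergence.
It also shows that the network stays close to the kernel expansion whose coefficients are
the accumulated residuals.
\item In Section~\ref{sec:gen}, we bound the Hilbert norm of this expansion from its
values on the sample, in one line. The standard bound for kernel classes finishes the
proof.
\end{itemize}
Table~\ref{tab:compare} shows what becomes of each part of the original argument. The
appendix contains all proofs in full.

\begin{table}[ht]
\centering
\begin{tabular}{@{}p{0.58\textwidth}p{0.36\textwidth}@{}}
\toprule
Ingredient in \citet{arora2019fine} & In this paper\\
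\midrule
Imported convergence theorem and movement of one neuron (Theorem~3.1, Lemma~C.1)
 & One short induction\\
Concentration of the Gram matrix, its drift, and the splitting of neurons
(Lemmas~C.2, C.3, proof of Theorem~4.1) & Lemma~\ref{lem:step}\\
Drift of the Jacobian and total movement of the weights (Lemmas~C.2, 5.3)
 & Not needed; see \eqref{eq:gnorm}\\
Rademacher complexity of networks near initialization (Lemma~5.4)
 & Not needed; a Hilbert ball suffices\\
Textbook Rademacher bound, with a union over radii & Kept\\
\bottomrule
\end{tabular}
\caption{The two proofs compared. Numbers on the left refer to the original paper.}
\label{tab:compare}
\end{table}

\section{Related Work}\label{sec:rel}

\paragraph{Optimization.}
Two ideas that we use come from \citet{li2018} and \citet{du2019}. The first is that
Gaussian anti-concentration keeps most activation patterns fixed. The second, which we use
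in the form given by \citet{du2019}, is that decay of the residual and small movement of
each neuron sustain each other inductively. Averaging the Jacobian along a step also has
precedent, for example in \citet{oymak2019}, and \citet{su2019} bound the residual
recursion of a ReLU net from both sides on the training set. \citet{song2019} keep the
framework of \citet{arora2019fine} and sharpen its concentration estimates. Their width
for generalization scales as $n^{14}$ and is polylogarithmic in the inverse failure
probability $1/\delta$. Ours scales as $n^5$ and is linear in $1/\delta$. Both counts omit
the factors that depend on the initialization scale and the least eigenvalue.

\paragraph{Generalization.}
Comparing a wide network with a kernel predictor goes back to \citet{jacot2018} and
\citet{lee2019}, and the works closest to ours make this comparison quantitative.
\citet[Theorem~3.2]{arora2019exact} treat the limit of gradient flow for deep ReLU nets at
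a fixed test input, and point out that generalization transfers from the kernel to the
net. \citet[Section~5]{bartlett2021} compare a smooth model with its linearization in
$L^2$ of the input distribution, again under gradient flow. For shallow ReLU nets with a
symmetrized initialization, \citet{kuzborskij2022} couple GD with kernel GD through a
random-feature model, and \citet{lai2023} prove that gradient flow is close to kernel
gradient flow uniformly over inputs. \citet{yang2024} split an early-stopped network into
a function of bounded kernel norm and a remainder that is small in supremum norm, at a
width that grows with the dimension. Our comparison function is of the same kind as
theirs.

Thus the strategy of passing to a kernel class is not new. Our contribution is to carry it
out with the single estimate of Lemma~\ref{lem:step}, in a form that gives the whole
theorem. We use no intermediate random-feature trajectory, no separate bounds for kernel
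concentration and kernel drift, and no uniform convergence of kernels over the sphere.

Short arguments of a different type are known for other training procedures.
\citet{cao2019} obtain a similar complexity measure for one-pass stochastic gradient
descent by online-to-batch conversion, and \citet{ji2020} treat the logistic loss under a
margin assumption. These results do not cover full-batch GD on the squared loss.

\section{Preliminaries and Overview of Results}\label{sec:pre}

\paragraph{Notation.}
We mostly keep the notation of \citet{arora2019fine}. The Euclidean and spectral norms are
written $\norm{\cdot}_2$, the indicator of an event $E$ is $\ind{E}$, and
$\sigma(z)=\max\{z,0\}$.

\subsection{Setting: The Network and Its Training}

Let $\cD$ be a distribution on pairs $(\vx,y)\in\R^d\times\R$ with $\norm{\vx}_2=1$ and
$|y|\le1$. Let $S=\{(\vx_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample from $\cD$. Write
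$\vy=(y_1,\dots,y_n)^\top$, and for a function $g$ on the unit sphere write
$g(\mX)=(g(\vx_1),\dots,g(\vx_n))^\top$. After $k$ steps, the network and its residual are
\[
f_k(\vx)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma\big(\vw_r(k)^\top\vx\big),
\qquad \ve(k)=\vy-f_k(\mX).
\]
The weights $\vw_r(0)\sim\cN(\mathbf 0,\kappa^2\mI)$, with $0<\kappa\le1$, and the uniform
signs $a_r\in\{\pm1\}$ are independent of one another and of $S$. The signs stay fixed.
The weights $\mW(k)=(\vw_1(k),\dots,\vw_m(k))$ follow GD on half the sum of squared
residuals, with step size $\eta>0$:
\begin{equation}\label{eq:gd}
\vw_r(k+1)-\vw_r(k)=\frac{\eta a_r}{\sqrt m}\sum_{i=1}^n
 e_i(k)\,\ind{\vw_r(k)^\top\vx_i\ge0}\vx_i .
\end{equation}
Performance is measured by a loss $\ell:\R\times\R\to[0,1]$ that is $1$-Lipschitz in its
first argument and has $\ell(y,y)=0$. We put
$L_\cD(g)=\E_{(\vx,y)\sim\cD}\,\ell(g(\vx),y)$ and
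$L_S(g)=\frac1n\sum_i\ell(g(\vx_i),y_i)$.

\subsection{The ReLU Kernel and Its Gram Matrix}

For unit vectors $\vx,\vx'$ let
\[
p(\vx,\vx')=\Pr_{\vw\sim\cN(\mathbf 0,\kappa^2\mI)}
 \big[\vw^\top\vx\ge0,\ \vw^\top\vx'\ge0\big],\qquad
K(\vx,\vx')=\vx^\top\vx'\;p(\vx,\vx'),\qquad \mH_{ij}=K(\vx_i,\vx_j).
\]
These quantities do not depend on $\kappa$. The kernel $K$ is positive semidefinite, since
it is the expected inner product of the features $\ind{\vw^\top\vx\ge0}\vx$. Let $\cH$ be
its reproducing kernel Hilbert space. For $\valpha\in\R^n$, the \emph{kernel expansion}
$K_\valpha=\sum_i\alpha_iK(\cdot,\vx_i)$ satisfies $K_\valpha(\mX)=\mH\valpha$ and
$\norm{K_\valpha}_\cH^2=\valpha^\top\mH\valpha$. If
$\lambda_{\min}(\mH)\ge\lambda_0>0$, its norm is therefore determined by its values on the
sample:
\begin{equation}\label{eq:norm}
\norm{K_\valpha}_\cH=\big\|(\mH)^{-1/2}K_\valpha(\mX)\big\|_2 .
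\end{equation}
The diagonal entries of $\mH$ equal $1/2$, so $\lambda_0\le1/2$ and
$\norm{\mH}_2\le n/2$. Hence for $\eta\le2/n$,
\begin{equation}\label{eq:A}
\mA:=\mI-\eta\mH\qquad\text{satisfies}\qquad
\mathbf 0\preceq\mA\preceq(1-\eta\lambda_0)\mI .
\end{equation}

\subsection{Overview of the Results}

We compare $f_k$ with the expansion built from the network's own residuals,
\[
g_k=\eta\sum_{t=0}^{k-1}K_{\ve(t)} .
\]
Theorem~\ref{thm:track} says that, for small $\kappa$ and large $m$, we have
$f_k\approx g_k$ on the sample and on average over $\cD$, and
$f_k(\mX)\approx(\mI-\mA^k)\vy$. By \eqref{eq:norm}, the norm of $g_k$ is then at most
about $\sqrt{\vy^\top(\mH)^{-1}\vy}$. Theorem~\ref{thm:main} is the resulting bound on
$L_\cD(f_k)$.

\subsection{Additional Notation}

Let $\mu$ be the measure that consists of a unit mass at each $\vx_i$ plus $n$ times the
input marginal of $\cD$. It has total mass $2n$, and its $L^2$ norm is given by
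\[
\norm{g}_\mu^2=\sum_{i=1}^n g(\vx_i)^2+n\,\E_{\vx\sim\cD}\big[g(\vx)^2\big].
\]
This norm controls both seen and unseen inputs:
\begin{equation}\label{eq:mu}
\norm{g(\mX)}_2\le\norm g_\mu,\qquad
\E_{\vx\sim\cD}|g(\vx)|\le\norm g_\mu/\sqrt n .
\end{equation}
The \emph{defect} of step $k$ is the function $\xi_k$ defined by
\begin{equation}\label{eq:defect}
f_{k+1}=f_k+\eta K_{\ve(k)}+\xi_k,\qquad\text{so that}\qquad
\ve(k+1)=\mA\ve(k)-\xi_k(\mX).
\end{equation}
We call $\mW(k)$ \emph{$R$-close} if $\norm{\vw_r(k)-\vw_r(0)}_2\le R$ for every $r$.

\section{Analysis of the Training Dynamics}\label{sec:rate}

In this section the sample is fixed and only the initialization is random. The next
theorem answers Question~\ref{q:one}.

\begin{thm}\label{thm:track}
Let $\lambda_{\min}(\mH)\ge\lambda_0>0$ and $\epsilon,\delta\in(0,1]$. Assume
\[
\eta\le\frac2n,\qquad \kappa^2\le\frac{\epsilon^2\delta}{8n},\qquad
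m\ge\frac{2^{13}\,n^5}{\lambda_0^4\kappa^2\epsilon^2\delta}.
\]
With probability at least $1-\delta$, the following hold simultaneously for all $k\ge0$:
\begin{enumerate}[(a)]
\item $\norm{\ve(k)}_2\le2\sqrt n\,(1-\eta\lambda_0/2)^k$;
\item $\norm{\ve(k)-\mA^k\vy}_2\le\epsilon$;
\item $\norm{f_k-g_k}_\mu\le\epsilon$.
\end{enumerate}
\end{thm}

Appendix~\ref{app:rate} contains the proof. If $\mH=\sum_i\lambda_i\vv_i\vv_i^\top$ with
orthonormal $\vv_i$, then (b) gives
\[
\norm{\vy-f_k(\mX)}_2
=\Big(\sum_{i=1}^n(1-\eta\lambda_i)^{2k}(\vv_i^\top\vy)^2\Big)^{1/2}\pm\epsilon .
\]
This is the convergence-rate formula of \citet[Theorem~4.1]{arora2019fine}, with
$n^5/\delta$ in place of their $n^7/\delta^4$ in the width.

\begin{rem}
Part (c) would be false in the supremum norm. Indeed $g_0=0$, while at
$\vx=\vw_1(0)/\norm{\vw_1(0)}_2$ we have
$\sqrt m\,|f_0(\vx)|\ge\norm{\vw_1(0)}_2-\sum_{r\ge2}|\vw_r(0)^\top\vx|$. The first term
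grows like $\kappa\sqrt d$, and the law of the second does not depend on $d$. Averaging
over $\mu$ is what keeps the dimension out of the theorem.
\end{rem}

\subsection{Proof Sketch of Theorem~\ref{thm:track}}

The nonlinearity of the dynamics is handled entirely by the following lemma.

\begin{lem}\label{lem:step}
Fix $R\ge\kappa/\sqrt m$. There is a random variable $M\ge0$, determined by $\mW(0)$, with
$\E[M^2]\le4n^2R^2/\kappa^2$, such that
\[
\norm{\xi_k}_\mu\le\eta M\norm{\ve(k)}_2
\]
for every $k$ for which $\mW(k)$ and $\mW(k+1)$ are both $R$-close.
\end{lem}

The reason is monotonicity. If $\norm{\vw-\vw_r(0)}_2\le R$ and $\vx$ is a unit vector,
then
\begin{equation}\label{eq:sandwich}
\ind{\vw_r(0)^\top\vx\ge R}\ \le\ \ind{\vw^\top\vx\ge0}\ \le\
\ind{\vw_r(0)^\top\vx\ge-R}.
\end{equation}
So the fraction of neurons that are active on two given inputs lies between two i.i.d.\
averages. Both are close to $p$, and neither depends on the trajectory.

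When $M\le\lambda_0/2$, the lemma makes the residual contract, and this keeps the weights
$R$-close. The defects are then summable. Unrolling the two recursions in
\eqref{eq:defect} gives (b) and (c).

\section{Analysis of Generalization}\label{sec:gen}

We use the same assumption on the data as \citet{arora2019fine}.

\begin{defn}
The distribution $\cD$ is \emph{$(\lambda_0,\delta,n)$-non-degenerate}, where
$\lambda_0>0$, if $\Pr_{S\sim\cD^n}[\lambda_{\min}(\mH)<\lambda_0]\le\delta$.
\end{defn}

\begin{thm}\label{thm:main}
Let $\delta\in(0,1)$ and let $\cD$ be $(\lambda_0,\delta/3,n)$-non-degenerate. Assume
\[
\eta\le\frac2n,\qquad\kappa^2\le\frac{\lambda_0\delta}{24n},\qquad
m\ge\frac{2^{15}\,n^5}{\lambda_0^5\kappa^2\delta}.
\]
With probability at least $1-\delta$ over the sample and the initialization,
simultaneously for all $k\ge0$,
\begin{equation}\label{eq:main}
L_\cD(f_k)\le\sqrt{\frac{2\vy^\top(\mH)^{-1}\vy}{n}}
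+\frac{\norm{\mA^k\vy}_2+7}{\sqrt n}+3\sqrt{\frac{\log(6n/\delta)}{2n}} .
\end{equation}
In particular, for all $k\ge\frac{\log n}{2\eta\lambda_0}$,
\begin{equation}\label{eq:late}
L_\cD(f_k)\le\sqrt{\frac{2\vy^\top(\mH)^{-1}\vy}{n}}
+O\left(\sqrt{\frac{\log(2n/\delta)}{n}}\right).
\end{equation}
\end{thm}

Section~\ref{sec:gensketch} outlines the proof, and Appendix~\ref{app:gen} gives it in
full.

\paragraph{Comparison with the original statement.}
Theorem~5.1 of \citet{arora2019fine} is proved for $\kappa=O(\lambda_0\delta/n)$,
$\eta=O(\lambda_0/n^2)$, $m\ge\kappa^{-2}\mathrm{poly}(n,\lambda_0^{-1},\delta^{-1})$ and
$k\ge\Omega\big(\frac1{\eta\lambda_0}\log\frac n\delta\big)$. Its conclusion is
\eqref{eq:late} with $\log\frac{n}{\lambda_0\delta}$ in the last term, which is no smaller
than $\log\frac{2n}\delta$. Our conditions on $m$ and $k$ are of the required form. Our
conditions on $\kappa$ and $\eta$ follow from $\kappa\le\lambda_0\delta/(5n)$ and
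$\eta\le\lambda_0/n^2$. If those two bounds carry a larger constant $C\ge1$, our
conditions still follow once $n\ge24C^2$, and for bounded $n$ the conclusion is trivial
because $\ell\le1$. Theorem~\ref{thm:main} therefore contains the original theorem.

The classification bound of \citet[Corollary~5.2]{arora2019fine} follows as well.

\begin{cor}\label{cor:class}
In the setting of Theorem~\ref{thm:main}, suppose that the labels lie in $\{\pm1\}$. Then
the same conclusions hold with $\Pr_{(\vx,y)\sim\cD}[\mathrm{sign}(f_k(\vx))\ne y]$ in
place of $L_\cD(f_k)$.
\end{cor}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}\label{sec:gensketch}

By Theorem~\ref{thm:track}(c), it is enough to bound the population loss of $g_k$. This
function lies in $\cH$, a space that depends on neither the sample nor the initialization.
The following standard bound therefore applies to it.

\begin{lem}\label{lem:kernel}
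With probability at least $1-\delta/3$ over $S$, every $g\in\cH$ satisfies
\[
L_\cD(g)\le L_S(g)+\big(\norm g_\cH+1\big)\sqrt{\frac2n}
+3\sqrt{\frac{\log(6n/\delta)}{2n}} .
\]
\end{lem}

Both $L_S(g_k)$ and $\norm{g_k}_\cH$ are determined by the vector $g_k(\mX)$, which is
within $2\epsilon$ of $(\mI-\mA^k)\vy$. The matrix $\mI-\mA^k$ is a contraction that
commutes with $\mH$. Hence \eqref{eq:norm} bounds $\norm{g_k}_\cH$ by
$\|(\mH)^{-1/2}\vy\|_2+2\epsilon/\sqrt{\lambda_0}$, which answers Question~\ref{q:two}. We
then take $\epsilon=\sqrt{\lambda_0}$.

\section{Conclusion}

The generalization bound and the convergence-rate formula of \citet{arora2019fine} both
follow from one fact: the defects of GD relative to kernel steps have a small sum in
$L^2(\mu)$. Their learnability results combine the generalization bound with algebraic
estimates of $\vy^\top(\mH)^{-1}\vy$, so they carry over to the hypotheses of
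Theorem~\ref{thm:main}. We have not tried to optimize the width, which remains a large
polynomial.

\newpage
\appendix
\section*{\Large Appendix}

\section{Background on Rademacher Complexity}\label{app:rad}

For a class $\cF$ of real functions let
$\cR_S(\cF)=\frac1n\E_{\bm\tau}\sup_{g\in\cF}\sum_i\tau_ig(\vx_i)$, where
$\tau_1,\dots,\tau_n$ are independent uniform signs. We quote one result, the usual
combination of symmetrization and contraction
\citep[Theorem~3.3 and Lemma~5.7]{mohri2018}. The original proof quotes it too.

\begin{thm}\label{thm:rad}
Let $\cF$ be a class that does not depend on $S$, and let $\ell$ be $[0,1]$-valued and
$1$-Lipschitz in its first argument. For $\delta'\in(0,1)$, with probability at least
$1-\delta'$ over $S$, every $g\in\cF$ satisfies
\[
L_\cD(g)\le L_S(g)+2\cR_S(\cF)+3\sqrt{\frac{\log(2/\delta')}{2n}} .
\]
\end{thm}

\section{Proofs for Section~\ref{sec:rate}}\label{app:rate}

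\begin{proof}[Proof of Lemma~\ref{lem:step}]
For $b\in\{R,-R\}$ and unit vectors $\vx,\vx'$, let
\[
p_b(\vx,\vx')=\frac1m\sum_{r=1}^m\ind{\vw_r(0)^\top\vx\ge b,\ \vw_r(0)^\top\vx'\ge b},
\]
and define
\[
\Delta=\max\big\{|p_R-p|,\,|p_{-R}-p|\big\},\qquad
M^2=\sum_{i=1}^n\norm{\Delta(\cdot,\vx_i)}_\mu^2 .
\]
The variable $p_b(\vx,\vx')$ is an average of $m$ i.i.d.\ indicators, so its variance is
at most $1/(4m)$. Each of $\vw_r(0)^\top\vx$ and $\vw_r(0)^\top\vx'$ has law
$\cN(0,\kappa^2)$, and so falls between $0$ and $b$ with probability at most
$R/(\sqrt{2\pi}\kappa)$. Thus the mean of $p_b(\vx,\vx')$ is within
$2R/(\sqrt{2\pi}\kappa)$ of $p(\vx,\vx')$. Adding the two mean squared errors and using
$1/m\le R^2/\kappa^2$, we get
\[
\E\big[\Delta(\vx,\vx')^2\big]
\le2\left(\frac1{4m}+\frac{2R^2}{\pi\kappa^2}\right)\le\frac{2R^2}{\kappa^2}.
\]
Since $\mu$ has mass $2n$, Fubini's theorem gives $\E[M^2]\le4n^2R^2/\kappa^2$.

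Now suppose that $\mW(k)$ and $\mW(k+1)$ are $R$-close. Let $s_r(\vx)$ be the average of
$\ind{\vw^\top\vx\ge0}$ as $\vw$ runs over the segment from $\vw_r(k)$ to $\vw_r(k+1)$. By
the fundamental theorem of calculus,
\[
\sigma\big(\vw_r(k+1)^\top\vx\big)-\sigma\big(\vw_r(k)^\top\vx\big)
=s_r(\vx)\,\big(\vw_r(k+1)-\vw_r(k)\big)^\top\vx .
\]
Substituting \eqref{eq:gd} and using $a_r^2=1$ gives the identity
\[
f_{k+1}(\vx)-f_k(\vx)=\eta\sum_{i=1}^ne_i(k)\,\vx^\top\vx_i\;q_i(\vx),\qquad
q_i(\vx)=\frac1m\sum_{r=1}^ms_r(\vx)\,\ind{\vw_r(k)^\top\vx_i\ge0}.
\]
The whole segment lies within distance $R$ of $\vw_r(0)$, so \eqref{eq:sandwich} applies
to both factors in each term of $q_i$. Hence
$p_R(\vx,\vx_i)\le q_i(\vx)\le p_{-R}(\vx,\vx_i)$, and so
$|q_i(\vx)-p(\vx,\vx_i)|\le\Delta(\vx,\vx_i)$. By Cauchy--Schwarz,
\[
\xi_k(\vx)^2
=\Big(\eta\sum_{i=1}^ne_i(k)\,\vx^\top\vx_i\,\big(q_i(\vx)-p(\vx,\vx_i)\big)\Big)^2
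\le\eta^2\norm{\ve(k)}_2^2\sum_{i=1}^n\Delta(\vx,\vx_i)^2 .
\]
Integrating against $\mu$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
\emph{The good event.}
Let $T=4\sqrt n/\lambda_0$, and take $M$ from Lemma~\ref{lem:step} with
$R=T\sqrt{n/m}\ge\kappa/\sqrt m$. The signs $a_r$ are independent and centered, so
$\E[f_0(\vx)^2]=\kappa^2/2$ for every unit vector $\vx$. Therefore
\[
\E\norm{f_0}_\mu^2=n\kappa^2\le\frac{\epsilon^2\delta}8,\qquad
\E\big[(MT)^2\big]\le\frac{4n^3T^4}{m\kappa^2}
=\frac{2^{10}n^5}{\lambda_0^4m\kappa^2}\le\frac{\epsilon^2\delta}8 .
\]
By Markov's inequality, with probability at least $1-\delta$ we have both
$\norm{f_0}_\mu\le\epsilon/2$ and $MT\le\epsilon/2$. The rest of the proof takes place on
this event and is deterministic. Note that $M\le\lambda_0/2$ and
$\norm{\ve(0)}_2\le\sqrt n+\frac12\le2\sqrt n$.

\emph{The induction.}
We have just checked (a) at time $0$. Assume it at times $0,\dots,k$. Summing the
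geometric series gives
\begin{equation}\label{eq:sum}
\eta\sum_{t=0}^k\norm{\ve(t)}_2\le T .
\end{equation}
By \eqref{eq:gd}, step $t$ moves each neuron by at most
$\eta\sqrt{n/m}\,\norm{\ve(t)}_2$. So $\mW(k)$ and $\mW(k+1)$ are $R$-close, and
Lemma~\ref{lem:step} yields
\begin{equation}\label{eq:xi}
\norm{\xi_k}_\mu\le\eta M\norm{\ve(k)}_2 .
\end{equation}
Together with \eqref{eq:A}, \eqref{eq:mu} and \eqref{eq:defect}, this gives
\[
\norm{\ve(k+1)}_2\le(1-\eta\lambda_0+\eta M)\norm{\ve(k)}_2
\le(1-\eta\lambda_0/2)\norm{\ve(k)}_2 .
\]
Hence (a), \eqref{eq:sum} and \eqref{eq:xi} hold for all $k$.

\emph{Summing the defects.}
By \eqref{eq:sum} and \eqref{eq:xi},
\[
\norm{f_0}_\mu+\sum_{t\ge0}\norm{\xi_t}_\mu\le\epsilon/2+MT\le\epsilon .
\]
Unrolling the two recursions in \eqref{eq:defect} gives
\[
\mA^k\vy-\ve(k)=\mA^kf_0(\mX)+\sum_{t<k}\mA^{k-1-t}\xi_t(\mX),\qquad
f_k-g_k=f_0+\sum_{t<k}\xi_t .
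\]
Since $\norm\mA_2\le1$, parts (b) and (c) follow from the triangle inequality and
\eqref{eq:mu}.
\end{proof}

\section{Proofs for Section~\ref{sec:gen}}\label{app:gen}

\subsection{Proof of Lemma~\ref{lem:kernel}}

\begin{proof}
Let $\cF_B=\{g\in\cH:\norm g_\cH\le B\}$. As in \citet{bartlett2002}, the reproducing
property and Jensen's inequality give
\[
\cR_S(\cF_B)=\frac Bn\,\E_{\bm\tau}\norm{K_{\bm\tau}}_\cH
\le\frac Bn\sqrt{\operatorname{tr}\mH}=\frac B{\sqrt{2n}} .
\]
Apply Theorem~\ref{thm:rad} to $\cF_1,\dots,\cF_n$, each with $\delta'=\delta/(3n)$. If
$\norm g_\cH<n$, use the bound for $B=\lfloor\norm g_\cH\rfloor+1$. If
$\norm g_\cH\ge n$, the right side of the claim exceeds $1$ and there is nothing to prove.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
With probability at least $1-\delta/3$ the sample has $\lambda_{\min}(\mH)\ge\lambda_0$.
For each such sample, the hypotheses of Theorem~\ref{thm:track} hold with
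$\epsilon=\sqrt{\lambda_0}\le1/\sqrt2$ and failure probability $\delta/3$. So with
probability at least $1-\delta$, the eigenvalue bound and the conclusions of
Theorem~\ref{thm:track} and Lemma~\ref{lem:kernel} all hold. Assume this, and fix any $k$.

Since $f_k(\mX)=\vy-\ve(k)$, parts (b) and (c) of Theorem~\ref{thm:track} give
\[
g_k(\mX)=(\mI-\mA^k)\vy+\vz,\qquad\norm\vz_2\le2\epsilon .
\]
Because $\ell(u,y)\le|u-y|$, it follows that
\[
L_S(g_k)\le\frac{\norm{g_k(\mX)-\vy}_2}{\sqrt n}
\le\frac{\norm{\mA^k\vy}_2+2\epsilon}{\sqrt n}.
\]
The matrix $\mI-\mA^k$ commutes with $(\mH)^{-1/2}$ and has norm at most $1$ by
\eqref{eq:A}. Since $g_k$ is a kernel expansion, \eqref{eq:norm} gives
\begin{equation}\label{eq:gnorm}
\norm{g_k}_\cH=\big\|(\mI-\mA^k)(\mH)^{-1/2}\vy+(\mH)^{-1/2}\vz\big\|_2
\le\sqrt{\vy^\top(\mH)^{-1}\vy}+2 .
\end{equation}
Finally, $L_\cD(f_k)\le L_\cD(g_k)+\epsilon/\sqrt n$ by part (c), \eqref{eq:mu} and the
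Lipschitz property of $\ell$. Applying Lemma~\ref{lem:kernel} to $g_k$, we obtain
\[
L_\cD(f_k)\le\frac{\norm{\mA^k\vy}_2+3\epsilon}{\sqrt n}
+\Big(\sqrt{\vy^\top(\mH)^{-1}\vy}+3\Big)\sqrt{\frac2n}
+3\sqrt{\frac{\log(6n/\delta)}{2n}} .
\]
As $3\epsilon+3\sqrt2<7$, this proves \eqref{eq:main}. For
$k\ge\frac{\log n}{2\eta\lambda_0}$ we have
$\norm{\mA^k\vy}_2\le\sqrt n\,\exp(-\eta\lambda_0k)\le1$, which gives \eqref{eq:late}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:class}}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\ell(u,y)=\min\{1,|u-y|\}$. This loss equals $1$
whenever $y\in\{\pm1\}$ and $\mathrm{sign}(u)\ne y$.
\end{proof}

\end{document}
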